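\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[top=3cm,bottom=3.5cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\geqs}{\geqslant}
\newcommand{\leqs}{\leqslant}
\newcommand{\cost}[2]{\langle #1,#2\rangle}

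\title{Forward utility and revealed preference:\\
rational investment-consumption without forecasts\\ in complete markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which investment-consumption rules that use no forecast of the market coefficients, such as those generated by forward performance processes (FPP) with a prescribed volatility, can be explained by a preference that is the same in every market. We work in complete Brownian markets with bounded random coefficients and require only the generalised axiom of revealed preference. Expected utility, homotheticity and continuity are not assumed. If the interest rate may vary in an open interval, however small, the rules that satisfy the axiom are exactly the logarithmic ones, with arbitrary beliefs and discounting. Risk tolerance and the elasticity of intertemporal substitution (EIS) then both equal one, so these rules cannot separate the two as Epstein-Zin preferences do.

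The conclusion is stable under limited forecasting. Suppose that the agent looks $\Delta$ units of time ahead and consumes at a rate of at most $\bar c$ per unit of wealth. Across markets whose state prices have bounded ratios and coincide for an initial period longer than $\Delta$, her wealth stays within a factor $e^{2\bar c\Delta}$ of that of a single logarithmic rule, until $2\Delta$ before the horizon.

For a zero interest rate, an open range of risk premia and markets with a common initial period, we again find all forecast-free rules that satisfy the axiom: a logarithmic fund pays into a cash reserve. Among time-monotone FPPs with positive wealth, only the shifted logarithm remains.
\end{abstract}

\section{Introduction}

We study whether an agent who invests and consumes without a model of the future can be said to have preferences over what she obtains. Our setting has four ingredients: (a) a family of complete It\^o markets with random coefficients, (b) a rule that selects a strategy in each of them, (c) a bound on how far ahead the rule looks, and (d) the revealed preference test of rationality. Item (c) is the practical appeal of forward performance processes (FPP). Item (d) is met by expected utility and by recursive utility alike. We determine what is left when both are imposed.

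FPPs go back to Musiela and Zariphopoulou \cite{MZ09,MZ10} and to Henderson and Hobson \cite{HH07}. The agent specifies her utility at the initial time, together with its volatility. A martingale condition then propagates the utility as the market coefficients are revealed, so that neither a horizon nor a law for the future coefficients is needed. Consumption is treated in \cite{EHM18,Kal20}. The predictable criteria of \cite{AZZ20,Ang23} let the agent model one period at a time.

Recursive utility \cite{EZ89,DE92} departs from classical theory for another reason, which is to separate risk tolerance from the \emph{elasticity of intertemporal substitution} (EIS). A link between the two theories was proposed by dos Reis and Platonov \cite{dRP}. In a forward version of the game of \cite{LS20}, they find a family of power criteria indexed by a parameter $\kappa$ that changes consumption and leaves the risk tolerance $\delta$ untouched. They conclude that FPPs achieve the same separation as Epstein-Zin preferences, and they leave open both a comparison of the two theories and the role of a representative agent. Since then, their game has been solved with non-zero utility volatility \cite{BMZ25}, its Epstein-Zin counterpart has been studied in \cite{DRS24}, and forward Epstein-Zin criteria have been constructed in \cite{BMZ26}.

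These works impose consistency inside one market. That requirement is mild, since a wide class of wealth processes is optimal for some forward utility \cite{EM21}. The EIS, however, compares what the same agent does under \emph{different} interest rates. An Epstein-Zin agent brings one ranking of consumption streams to all markets, whereas a forward criterion is rebuilt in each of them. The comparison sought in \cite{dRP} therefore turns on whether the choices of a forward agent in different markets are compatible with any single ranking. The generalised axiom of revealed preference \cite{Afr67,Var82} is the standard test of this.

The closest earlier results concern myopia within a given class of utilities. For expected utility, Mossin \cite{Mos68} identified the myopic utilities under independent returns, and Hakansson \cite{Hak71} showed that serial dependence leaves only the logarithm. Baucells and Sarin \cite{BS19} removed concavity and treated smooth ambiguity. Within the Epstein-Zin class, Giovannini and Weil \cite{GW89} tied myopic consumption to a unit EIS and myopic portfolios to unit risk aversion. Each of these results starts from a functional form, so none excludes that a forward agent maximises a preference of some other kind. That possibility is real: under certainty, Kannai, Selden and Wei \cite{KSW14} exhibit preferences that are neither additive nor logarithmic and whose current demand ignores future prices. A different axiomatic route to logarithmic choice, through num\'eraire invariance, is due to Kardaras \cite{Kar10}.

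Our method borrows two classical ideas. One is to build a potential from chains of revealed comparisons, as in the theory of cyclic monotonicity and of income compensation \cite{Roc66,HU71}; see \cite{DP26} for a recent quasi-convex version. The other is that separability forces additivity and, with it, regularity \cite{Gor68,DK82}. Here separability is not assumed. It arises because an agent who does not forecast cannot react to prices on events that never occur. Calling a rule \emph{rational} when it satisfies the axiom, \textbf{our contributions are:}

(I) When the interest rate ranges over an open interval, a rule that makes no forecast is rational if and only if it is logarithmic (Theorem \ref{thm:log}). The interval may be arbitrarily small and the horizon arbitrarily short. Only one initial wealth is used, and the rule need not depend continuously, or even measurably, on the market.

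(II) Under the same condition on interest rates, we bound the departure from a logarithmic rule of any rational agent who looks $\Delta$ ahead (Theorem \ref{thm:foresight}). It is at most the value of her consumption over the next $2\Delta$ units of time. The bound compares markets whose state prices have bounded ratios and agree for an initial period longer than $\Delta$, and it holds until $2\Delta$ before the horizon. It covers rolling-horizon planning and predictable FPPs.

(III) When the interest rate is zero and the market price of risk ranges over an open convex set, we classify the rational rules without forecasts on markets that share an initial period (Theorem \ref{thm:zero}). Of the time-monotone criteria of \cite{MZ10} with positive wealth, only $\log(x-x_0)$ is rational.

(IV) We settle the comparison raised in \cite{dRP} for complete markets, with the rivals' strategies held fixed. For $\delta\neq1$, variation of the interest rate alone rules out every $\kappa\neq0$, and variation of the risk premium rules out $\kappa=0$ as well (Corollary \ref{cor:power}). Without consumption, the violations are unboundedly large over long horizons (Proposition \ref{prop:size}).

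\smallskip
\textbf{Organisation of the paper.} Section \ref{sec:model} sets out the markets, the rules and the axiom. Section \ref{sec:rates} treats varying interest rates and Section \ref{sec:zero} a zero interest rate. Section \ref{sec:discussion} interprets the results and Section \ref{sec:open} lists open questions. The three theorems are proved in the appendices.

\section{Markets, decision rules and revealed preference}
\label{sec:model}

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ with augmented natural filtration $(\cF_t)_{t\leqs T}$. For a continuous process $H$ we write $\|H\|$ for the essential supremum of $\sup_{t\leqs T}|H_t|$.

\textbf{The markets.} Let $I\subset\bR$ and $\Lambda\subset\bR^d$ be non-empty convex sets, each of which is either open or a single point. A \emph{market} consists of an interest rate $r$ and a market price of risk $\lambda$, such that $(r,\lambda)$ is progressively measurable with values in some compact subset of $I\times\Lambda$. All $d$ sources of risk are traded. The case $d=1$ is the single stock model of \cite{dRP} with random coefficients. We identify a market with its state price density
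\[
 dZ_t=-Z_t\,(r_t\,dt+\lambda_t\cdot dW_t),\qquad Z_0=1,
\]
and denote the set of all markets by $\cZ$. Two markets are \emph{comparable} if $\|\log(Z'/Z)\|<\infty$. This always holds when they share the same $\lambda$. We use three properties of $\cZ$.
\begin{itemize}
\item[(M1)] For a stopping time $\tau$, the process $(Z\otimes_\tau Z')_t=Z_{t\wedge\tau}Z'_t/Z'_{t\wedge\tau}$ is a market. It has the coefficients of $Z$ up to $\tau$ and those of $Z'$ afterwards. In particular, if $Z=Z'$ on $[0,s]$ and $A\in\cF_s$, then $\one_AZ+\one_{A^c}Z'\in\cZ$.
\item[(M2)] The set $\cZ$ is convex, because the coefficients of a mixture of markets are pointwise convex combinations of their coefficients.
\item[(M3)] If the markets $Z^1,\dots,Z^k$ are comparable with $Z$, then $Z+\sum_j\alpha_j(Z^j-Z)$ is a market comparable with $Z$ for all small $\alpha\in\bR^k$. Indeed, the coefficients move uniformly by $O(|\alpha|)$, and a coefficient whose range is a single point does not move.
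\end{itemize}

\textbf{The agent's wealth.} A \emph{strategy} is a progressively measurable pair $(\pi,c)$ with values in $\bR^d\times[0,\infty)$ and $\int_0^T(|\pi_t|^2+c_t)\,dt<\infty$ a.s. Here $\pi$ is the volatility of the portfolio and $c$ is the consumption rate per unit of wealth. The wealth $X$, with $X_0=1$, and the \emph{deflated wealth} $Y=ZX$ satisfy
\begin{align}
\label{eq:wealth}
 \frac{dX_t}{X_t}=(r_t-c_t)\,dt+\pi_t\cdot(\lambda_t\,dt+dW_t),
 \qquad
 \frac{dY_t}{Y_t}=-c_t\,dt+(\pi_t-\lambda_t)\cdot dW_t .
\end{align}
The agent obtains the \emph{plan} $P=(C,X_T)$, where $C=cX$. We set
\[
 \cost{H}{P}=\bE\Big[\int_0^TH_tC_t\,dt+H_TX_T\Big],
\]
so that $\cost{Z'}{P}$ is the cost of replicating $P$ in the market $Z'$.

\textbf{The agent's rule and her foresight.} A \emph{rule} is any map that assigns a strategy $(\pi^Z,c^Z)$ to each $Z\in\cZ$. We write $X^Z$, $Y^Z$, $C^Z$ and $P(Z)$ for the resulting objects.

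\begin{definition}[Foresight]
\label{def:foresight}
A rule has \emph{foresight} $\Delta\geqs0$ if, for every stopping time $\tau\leqs T$, markets that coincide on $[0,(\tau+\Delta)\wedge T]$ receive strategies that coincide $dt\otimes d\bP$-a.e.\ on $[0,\tau]$. A rule with foresight $0$ is called \emph{forward}.
\end{definition}

A rule is forward whenever its decision at time $t$ is computed from the path of $(W,r,\lambda)$ up to $t$. This is the case for an FPP that is determined by a fixed initial datum and by a volatility and a consumption utility prescribed in terms of that path. An agent who re-optimises over a moving window of length $\Delta$, or over consecutive periods of length at most $\Delta$, has foresight $\Delta$. A criterion whose volatility is fitted to a model of the whole future, such as a classical value function, is in general not covered.

\textbf{Rationality.} The next definition is the generalised axiom of revealed preference.

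\begin{definition}[Rational rule]
\label{def:rational}
A rule is \emph{rational} on a set of markets if, for all $n\geqs1$ and all $Z^1,\dots,Z^n$ in that set, with $Z^{n+1}=Z^1$,
\[
 \cost{Z^{k+1}}{P(Z^k)}\leqs1\ \text{ for all }k
 \quad\Longrightarrow\quad
 \cost{Z^{k+1}}{P(Z^k)}=1\ \text{ for all }k .
\]
It is \emph{rational} if it is rational on $\cZ$.
\end{definition}

Suppose that the agent has a transitive preference over plans, strictly prefers $aP$ to $P$ for $a>1$, and always picks a best affordable plan. Then her rule is rational, for otherwise she would strictly prefer $P(Z^1)$ to itself. The preference may be state dependent, recursive or of any other form. The date $T$ need not be her horizon. If all markets are given the same coefficients after $T$, then $X_T$ is the price at $T$ of her later consumption in every one of them.

We always have $\cost{Z}{P(Z)}\leqs1$, so the case $n=1$ says that the budget is exhausted. Hence, for a rational rule,
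\begin{align}
\label{eq:budget}
 Y^Z_t=\bE\Big[\int_t^TZ_uC^Z_u\,du+Y^Z_T\,\Big|\,\cF_t\Big],
\end{align}
and $\int N\,d\mu^Z:=\cost{ZN}{P(Z)}$ defines a probability measure $\mu^Z$ on $\Omega\times[0,T]$. This measure lists the agent's budget shares, and it is determined by $Y^Z$. Let $N$ be bounded, continuous and adapted, and let $h$ be bounded and progressively measurable. By \eqref{eq:budget} and Fubini's theorem,
\begin{align}
\label{eq:stopped}
 \cost{ZN}{P(Z)}&=\bE\Big[\int_0^tN_uZ_uC^Z_u\,du+N_tY^Z_t\Big]
 &&\text{if $N$ is constant after $t$,}\\
\label{eq:fubini}
 \cost{ZN}{P(Z)}&=\bE\Big[\int_0^Th_uY^Z_u\,du\Big]
 &&\text{if $N=\textstyle\int_0^\cdot h_u\,du$.}
\end{align}

\begin{definition}[Logarithmic rule]
A rule is \emph{logarithmic} if it exhausts the budget and there are processes $\gamma$ and $c$, not depending on the market, such that $\pi^Z=\lambda+\gamma$ and $c^Z=c$ for every $Z$.
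\end{definition}

By \eqref{eq:wealth}, the condition on $(\pi^Z,c^Z)$ says that $Y^Z$ is one process $Y$ for all markets. Jensen's inequality then shows that $P(Z)$ maximises $\bE[\int_0^Tc_tY_t\log C_t\,dt+Y_T\log X_T]$, where plans are compared through the difference of the integrands. This is a logarithmic investor who discounts at rate $c$ and believes that $W$ has drift $\gamma$. Her portfolio moves one for one with $\lambda$ and her consumption growth moves one for one with $r$. In this sense her risk tolerance and her EIS both equal one.

\begin{remark}
\label{rem:holder}
Suppose that $\cost{Z'}{P(Z)}=\int(Z'/Z)\,d\mu$ on a set of markets, for a single probability measure $\mu$. Then the rule is rational on that set, because H\"older's inequality gives
\[
 \prod_{k=1}^n\cost{Z^{k+1}}{P(Z^k)}^{1/n}\geqs\int\prod_{k=1}^n(Z^{k+1}/Z^k)^{1/n}\,d\mu=1 .
\]
In particular, logarithmic rules are forward and rational.
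\end{remark}

\section{Rational rules under varying interest rates}
\label{sec:rates}

\subsection{The agent's price index}

This subsection applies to every choice of $I$ and $\Lambda$. Fix a market $Z^*$ and $0<s<T-\Delta$, and define
\[
 \cC=\cC(Z^*,s)=\big\{Z\in\cZ:\ Z=Z^*\text{ on }[0,s+\Delta],\ Z\text{ is comparable with }Z^*\big\}.
\]
This set is convex and stable under pasting at deterministic times. We show that on $\cC$ the agent's demand is the gradient of a function $\Phi$, which plays the part of a logarithmic price index.

\begin{proposition}[Price index]
\label{prop:index}
Let a rule have foresight $\Delta$ and be rational on $\cC$. There is a function $\Phi:\cC\to\bR$ such that the following hold for all $Z,Z'\in\cC$, with $Z^\alpha=(1-\alpha)Z+\alpha Z'$.
\begin{itemize}
\item[i)] $\Phi(Z')-\Phi(Z)=\int_0^1\cost{Z'-Z}{P(Z^\alpha)}\,d\alpha$, the integrand being bounded and measurable.
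\item[ii)] $\limsup_{\alpha\downarrow0}\alpha^{-1}\big(\Phi(Z^\alpha)-\Phi(Z)\big)\leqs\cost{Z'-Z}{P(Z)}$.
\item[iii)] $|\Phi(Z')-\Phi(Z)|\leqs\|\log(Z'/Z)\|$, and $\Phi(Z')\geqs\Phi(Z)$ if $Z'\geqs Z$.
\item[iv)] If $Z$ and $Z'$ have the same coefficients after a time $t\leqs T-\Delta$, then for every $F\in\cC$
\[
 \Phi(Z'\otimes_{t+\Delta}F)-\Phi(Z\otimes_{t+\Delta}F)=\Phi(Z')-\Phi(Z).
\]
\end{itemize}
\end{proposition}

The idea is to split $\Omega$ into two events at time $s$. A change of prices on one event does not affect the plan on the other, so the second event can be used to compensate the agent for changes on the first.

\begin{proof}
For $Z,Z'\in\cC$ write $Z'\succ Z$ if $\cost{Z'-Z}{P(Z)}<0$. Rationality excludes cycles of $\succ$. All pairings below are finite, since $|\cost{H}{P(Z)}|\leqs\|H/Z\|$.

If $\cost{Z'-Z}{P(Z)}=0$ for all $Z,Z'\in\cC$, then $\Phi=0$ has the required properties. Otherwise, reversing the direction by (M3) if necessary, we find $S^0,S^1\in\cC$ with $S^1\succ S^0$. The function $w\mapsto\cost{\one_{\{W^1_s\leqs w\}}(S^1-S^0)}{P(S^0)}$ is continuous and runs from zero to a negative limit. Hence there is $A\in\cF_s$ such that
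\[
 \cost{\one_A(S^1-S^0)}{P(S^0)}<0
 \quad\text{and}\quad
 \cost{\one_{A^c}(S^1-S^0)}{P(S^0)}<0 .
\]
Put $q(Z;H)=\cost{\one_AH}{P(Z)}$. In Steps 1--3 we construct $\Phi_A$ satisfying i) and ii) with $q$ in place of the full pairing. Exchanging $A$ and $A^c$ gives $\Phi_{A^c}$, and we take $\Phi=\Phi_A+\Phi_{A^c}$.

\emph{Step 1. Compensation on $A^c$.} For $Z\in\cC$ and $x\in[0,1]$ define
\[
 S^x=(1-x)S^0+xS^1,\qquad
 [Z,x]=\one_AZ+\one_{A^c}S^x\in\cC,\qquad
 b(x)=\cost{\one_{A^c}(S^0-S^1)}{P(S^x)} .
\]
Apply Definition \ref{def:foresight} with $\tau=T$ on $A$ and $\tau=s$ on $A^c$, and then with the events exchanged. It shows that $P([Z,x])$ equals $P(Z)$ on $A$ and $P(S^x)$ on $A^c$. Therefore
\begin{align}
\label{eq:twobranch}
 \cost{[Z',x']}{P([Z,x])}=1+q(Z;Z'-Z)-b(x)(x'-x).
\end{align}
The function $b$ is bounded and $b(0)>0$. For $x>0$ we thus have $[Z,x]\succ[Z,0]$, and rationality forces $1+b(x)x=\cost{[Z,0]}{P([Z,x])}>1$. So $b>0$ on $[0,1]$, and $[Z,x']\succ[Z,x]$ whenever $x'>x$.

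By Baire's theorem there are $a>0$ and an open interval $J\subset(0,1)$ in which $\{b\geqs a\}$ is dense. For $x\in J$ let
\[
 \bar b(x)=\inf_{n\geqs1}\ \sup\big\{b(y):y\in J,\ x<y<x+1/n\big\}.
\]
Each supremum is lower semicontinuous in $x$. Hence $\bar b$ is a bounded Borel function, and $\bar b\geqs a$. Let $B$ be an indefinite integral of $\bar b$, and fix $x_0\in J$ at which $B'(x_0)=\bar b(x_0)$.

\emph{Step 2. A local potential.} Let $\Pi$ be the affine span of finitely many elements of $\cC$, with distances measured by $|H|=\|H/Z^*\|$. Fix $\hat Z\in\Pi\cap\cC$. By (M3) there are $L,\eps>0$ such that the open ball $D\subset\Pi$ of radius $\eps$ around $\hat Z$ lies in $\cC$, that $|q(Z;H)|\leqs L|H|$ for $Z\in D$, and that $x_0\pm4L\eps/a\in J$.

Let $\cU$ be the set of pairs $(Z,x)$ for which there is a finite chain $[Z,x]\succ\dots\succ[\hat Z,x_0]$ in $\cC$. This set is stable under increasing $x$. It contains $(\hat Z,y)$ for $y>x_0$, but it does not contain $(\hat Z,x_0)$. Define
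\[
 e(Z)=\inf\{x\in[0,1]:(Z,x)\in\cU\},\qquad Z\in D.
\]
Take $y\in J$ with $b(y)\geqs a$. If $y>x_0$, then \eqref{eq:twobranch} gives $[Z,x]\succ[\hat Z,y]$, and so $(Z,x)\in\cU$, for all $x\leqs1$ with $x>y+L|Z-\hat Z|/a$. If $y<x_0-L|Z-\hat Z|/a$, then $[\hat Z,x_0]\succ[Z,y]$, and so $(Z,y)\notin\cU$. Such $y$ are dense in $J$, whence
\[
 |e(Z)-x_0|\leqs L|Z-\hat Z|/a .
\]

Now let $Z,Z'\in D$, and choose $y_n>e(Z)$ with $y_n\to e(Z)$ and $b(y_n)\to\bar b(e(Z))$. Then $(Z,y_n)\in\cU$. By \eqref{eq:twobranch}, also $(Z',x)\in\cU$ for every $x\in[0,1]$ with $x>y_n+q(Z;Z'-Z)/b(y_n)$. This threshold converges to a point of $J$, by the choice of $\eps$. Consequently
\begin{align}
\label{eq:supergradient}
 e(Z')\leqs e(Z)+\frac{q(Z;Z'-Z)}{\bar b(e(Z))},\qquad Z,Z'\in D .
\end{align}
Thus $e$ has a supergradient at each point of $D$ and is concave. On a closed segment in $D$, the map $\alpha\mapsto e(Z^\alpha)$ is Lipschitz and is differentiable outside a countable set. At points of differentiability, \eqref{eq:supergradient} yields $q(Z^\alpha;Z'-Z)=\bar b(e(Z^\alpha))\frac{d}{d\alpha}e(Z^\alpha)$. The left-hand side is therefore measurable in $\alpha$. The substitution rule, which holds for a bounded Borel integrand and a Lipschitz change of variable, gives
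\begin{align}
\label{eq:localpotential}
 \int_0^1q(Z^\alpha;Z'-Z)\,d\alpha=B(e(Z'))-B(e(Z)),\qquad Z,Z'\in D .
\end{align}
Moreover, $B$ is increasing, $e(\hat Z)=x_0$ and $B'(x_0)=\bar b(x_0)$. So \eqref{eq:supergradient} gives, for each direction $H$ of $\Pi$,
\begin{align}
\label{eq:dini}
 B(e(\hat Z+\alpha H))-B(e(\hat Z))\leqs\alpha\,q(\hat Z;H)+o(\alpha)\qquad\text{as }\alpha\downarrow0 .
\end{align}

\emph{Step 3. The global potential.} A triangle with vertices in $\cC$ is a compact subset of its affine span, and it is covered by balls as in Step 2. Subdivide it into triangles so small that each lies in one ball. By \eqref{eq:localpotential}, the line integral of $q$ is well defined and vanishes around each small triangle, hence also around the large one. Let $\Phi_A(Z)$ be the line integral along the segment from $Z^*$ to $Z$. Then i) holds for $\Phi_A$ and $q$. Since $\hat Z$ was arbitrary, ii) follows from \eqref{eq:localpotential} and \eqref{eq:dini}.

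\emph{Step 4. Properties iii) and iv).} Put $R=Z'/Z$ and $N^\alpha=(R-1)/(1+\alpha(R-1))$. The integrand in i) is the average of $N^\alpha$ under the probability $\mu^{Z^\alpha}$. Now $N^\alpha$ increases with $R$, and for a constant $R$ its integral over $\alpha\in[0,1]$ is $\log R$. This proves iii).

In the situation of iv), $N^\alpha$ is constant after $t$. The segment between the two pasted markets is $\alpha\mapsto Z^\alpha\otimes_{t+\Delta}F$, and it produces the same process $N^\alpha$. The strategies in $Z^\alpha$ and $Z^\alpha\otimes_{t+\Delta}F$ agree on $[0,t]$. By \eqref{eq:stopped}, the two integrands in i) are equal.
\end{proof}

\subsection{Rules of bounded foresight}

Property iv) separates the prices before $t$ from those after $t+\Delta$. Combined with the monotonicity of $\Phi$, it limits how much the agent's deflated wealth can depend on past prices.

\begin{theorem}
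\label{thm:foresight}
Let $I$ be open, and let a rational rule have foresight $\Delta\geqs0$. Let $Z$ and $Z'$ be comparable markets that coincide on $[0,s+\Delta]$ for some $0<s<T-\Delta$. Then, for $0\leqs t<T-2\Delta$,
\begin{align}
\label{eq:main}
 Y^Z_t-Y^{Z'}_t\leqs\bE\Big[\int_t^{t+2\Delta}Z_uC^Z_u\,du\,\Big|\,\cF_t\Big]\qquad\text{a.s.}
\end{align}
If in addition $c^Z,c^{Z'}\leqs\bar c$ for a constant $\bar c\geqs0$, then for the same $t$
\begin{align}
\label{eq:factor}
 e^{-2\bar c\Delta}\,\frac{Y^Z_t}{Z'_t}\leqs X^{Z'}_t\leqs e^{2\bar c\Delta}\,\frac{Y^Z_t}{Z'_t}\qquad\text{a.s.}
\end{align}
\end{theorem}

\begin{proof}
See Steps 1 and 2 of Appendix \ref{app:A}.
\end{proof}

Think of $Z$ as a reference market. Exactly one logarithmic rule reproduces the agent's behaviour there, and its wealth in the market $Z'$ is $Y^Z/Z'$. By \eqref{eq:factor} the agent tracks this rule, with a constant that depends neither on $T$ nor on the size of $Z'/Z$. An agent who does not consume tracks it exactly on $[0,T-2\Delta)$.

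\subsection{Forward rules}

For $\Delta=0$ both restrictions on the pair of markets can be removed.

\begin{theorem}
\label{thm:log}
Let $I$ be open. A forward rule is rational if and only if it is logarithmic.
\end{theorem}

\begin{proof}
Sufficiency is Remark \ref{rem:holder}. Necessity is shown in Steps 3 and 4 of Appendix \ref{app:A}.
\end{proof}

\subsection*{Forward criteria of power form}

We apply the theorem to the criteria of \cite{dRP}. Let $\delta>0$ with $\delta\neq1$, put $p=1-1/\delta$, and let $\kappa\in\bR$. The utilities from wealth and from consumption, both discounted at rate $\rho$, are
\[
 U(x,t)=f_t\,G_t\,\frac{x^p}{p},\qquad
 V(x,t)=f_t^{1-\kappa}\,G_t\,\Gamma_t\,\frac{x^p}{p},\qquad
 \frac{dG_t}{G_t}=g_t\,dt+v_t\cdot dW_t .
\]
The positive processes $G$ and $\Gamma$ do not depend on the market, and $g$, $v$ and $\log\Gamma$ are bounded. They contain the weight on consumption and the powers of the rivals' average wealth and consumption rate, which we hold fixed. Without competition they are constant. Maximising the drift of the criterion and setting the maximum to zero gives the \emph{power rule}
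\begin{align}
\label{eq:power}
 \pi=\delta(\lambda+v),\qquad
 c=(\Gamma f^{-\kappa})^{\delta},\qquad
 \frac{\dot f}{f}=\rho-g-p\Big(r+\frac\delta2|\lambda+v|^2\Big)-\frac c\delta,\qquad f_0=1 .
\end{align}
We assume that $f$ stays in $(0,\infty)$ on $[0,T]$ in every market, which is automatic for $\kappa\leqs0$. The rule is then forward.

\begin{corollary}
\label{cor:power}
Let $I$ be open and $\delta\neq1$. The power rule is rational if and only if $\kappa=0$ and $\Lambda$ is a single point.
\end{corollary}

\begin{proof}
If the rule is rational, Theorem \ref{thm:log} shows that $\pi-\lambda=(\delta-1)\lambda+\delta v$ and $c$ do not depend on the market. The first fact forces $\Lambda$ to be a point. If $\kappa\neq0$, the second makes $f$ independent of the market. By \eqref{eq:power} the same would be true of $pr$, which is impossible. Conversely, under the stated conditions $\pi-\lambda$ and $c$ are fixed bounded processes, so the rule is logarithmic.
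\end{proof}

The argument for $\Lambda$ uses only the form of $\pi$. When $I$ and $\Lambda$ are open, it therefore excludes every forward rule with $\pi=\delta(\lambda+v)$, $\delta\neq1$ and $v$ independent of the market, whatever its consumption. In complete markets this is also the portfolio of the homothetic criteria of \cite{BMZ25,BMZ26} when their relative volatility is a fixed input.

\section{Rational rules under a zero interest rate}
\label{sec:zero}

Much of the FPP literature works with a zero interest rate. The axiom then has fewer markets to compare, and more rules satisfy it. Keeping all wealth in cash is one of them. For a market $Z^*$ and $0<s<T$, let $\cZ_s$ be the set of markets that coincide with $Z^*$ on $[0,s]$. The time $s$ may be arbitrarily small.

\begin{theorem}
\label{thm:zero}
Let $I=\{0\}$ and let $\Lambda$ be open. A forward rule is rational on $\cZ_s$ if and only if there are non-negative c\`adl\`ag adapted processes $M$ and $K$ on $[s,T]$, not depending on the market, such that $K$ is non-decreasing, $M+K$ is a martingale of mean one and, with $K_{s-}=0$,
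\begin{align}
\label{eq:fund}
 X^Z_t+\int_0^tC^Z_u\,du=\frac{M_t}{Z_t}+\int_{[s,t]}\frac{dK_u}{Z_u},
 \qquad t\in[s,T],\ Z\in\cZ_s .
\end{align}
\end{theorem}

\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

The first term on the right of \eqref{eq:fund} is a fund run by a logarithmic rule. The second is a cash reserve that collects the payouts of the fund. Write $d(M+K)=\ell\cdot dW$. Comparing the martingale parts in \eqref{eq:fund} gives
\begin{align}
\label{eq:exposure}
 Y^Z_t\,\pi^Z_t=\ell_t+M_t\lambda_t\qquad\text{a.e.\ on }(s,T].
\end{align}
So the deflated amount at risk depends on the market only through the current value of $\lambda$.

Let $X^{(y)}$ be the wealth of the strategy $\pi=y\lambda$, $c=0$. The time-monotone criteria of \cite{MZ10} whose wealth domain is a half-line $(x_0,\infty)$, with $0\leqs x_0<1$, have optimal wealth
\begin{align}
\label{eq:mixture}
 X_t=\int_{[0,\infty)}X^{(y)}_t\,\nu(dy).
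\end{align}
Here $\nu$ is a probability measure with all exponential moments, determined by the initial utility. A measure carried by $\{0,1\}$ with $\nu(\{0\})=x_0$ corresponds to the initial utility $\log(x-x_0)$.

\begin{corollary}
\label{cor:zero}
Let $I=\{0\}$ and let $\Lambda$ be open.
\begin{itemize}
\item[i)] The rule \eqref{eq:mixture} is rational if and only if $\nu(\{0,1\})=1$.
\item[ii)] The power rule \eqref{eq:power} with $\delta\neq1$ is not rational, for any $\kappa$.
\end{itemize}
\end{corollary}

\begin{proof}
Assume that the rule in question is rational. Let $Z,Z'\in\cZ_s$ have constant prices of risk $\lambda,\lambda'$ after $s$, with $|\lambda|\neq|\lambda'|$. Fix $t\in(s,T)$ and modify both markets after $t$ by giving them one constant price of risk $\bar\lambda\in\Lambda$. By \eqref{eq:exposure}, the processes $Y\pi$ of the two modified markets agree a.e.\ after $t$.

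i) Take $\bar\lambda\neq0$. After $t$, the process $Y\pi$ is $\bar\lambda$ times the continuous process $Z\int yX^{(y)}\nu(dy)$. The latter thus has the same value at time $t$ in both markets. In the first market this value is
\[
 \int y\,Z^*_sX^{(y)}_s\exp\Big((y-1)\lambda\cdot(W_t-W_s)-\tfrac12(y-1)^2|\lambda|^2(t-s)\Big)\nu(dy),
\]
and in the second $\lambda$ is replaced by $\lambda'$. Both expressions are continuous in $W_t-W_s$, which is independent of $\cF_s$ and has full support. They therefore agree when this increment is set to zero. As $|\lambda|\neq|\lambda'|$, we get $y(y-1)=0$ for $\nu$-a.e.\ $y$. For the converse, apply Remark \ref{rem:holder} with the product of $\bP$ and the measure that has mass $\nu(\{0\})$ at time $0$ and $\nu(\{1\})$ at time $T$.

ii) Here $Y\pi=\delta Y(\bar\lambda+v)$ after $t$. Use two different values of $\bar\lambda$. At each time $u>t$, at least one of them has $\bar\lambda+v_u\neq0$. Letting $u\downarrow t$ gives $Y^Z_t=Y^{Z'}_t$. Since $t$ was arbitrary, \eqref{eq:wealth} yields $(\delta-1)\lambda=(\delta-1)\lambda'$, a contradiction.
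\end{proof}

\section{Discussion of the results}
\label{sec:discussion}

Nothing above contradicts the time consistency of an FPP in a given market. The results concern the reading of its parameters as tastes that the agent carries from one market to another.

\subsection*{The parameter $\kappa$ and the EIS}

Without competition, \eqref{eq:power} reduces to the logistic equation behind the formulas of \cite{dRP},
\[
 \dot c_t=\kappa c_t(c_t-\beta_t),\qquad
 \beta_t=\rho\delta+(1-\delta)\Big(r_t+\frac\delta2|\lambda_t|^2\Big).
\]
The drift of $\log C$ is $\kappa(c-\beta)+r-c+(\delta-\delta^2/2)|\lambda|^2$. A rise of the interest rate changes this drift on impact with slope $1-\kappa(1-\delta)$. For constant coefficients with $\kappa<0$ and $\beta>0$ we have $c_t\to\beta$, and the long-run slope is $\delta$. The quantity $\kappa\delta$ in \cite{dRP} is a different elasticity, computed along the time path with wealth frozen. Thus $\kappa$ does move the short-run response independently of risk tolerance. By Corollary \ref{cor:power}, however, it moves that response away from one only in cases that no preference can explain.

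Bounded foresight does not help in the long run. Raise the interest rate by a constant $\eta$ from time $s+\Delta$ onwards. By \eqref{eq:factor}, the log-wealth of a rational agent at any later time $t<T-2\Delta$ rises by $\eta(t-s-\Delta)$, up to an error of at most $2\bar c\Delta$. If her consumption rate is also bounded away from zero, log-consumption rises by the same amount up to a bounded error. Her long-run EIS is then one.

\subsection*{The size of the violations}

The failure of the axiom can be seen with two markets, and it can be large.

\begin{proposition}
\label{prop:size}
Let $I$ and $\Lambda$ be open, and consider the rule $\pi=\delta\lambda$, $c=0$ with $\delta\neq1$. For every $\eps>0$ and all sufficiently large $T$ there are markets $Z,Z'$ with
\[
 \cost{Z'}{P(Z)}<\eps\qquad\text{and}\qquad\cost{Z}{P(Z')}<\eps .
\]
\end{proposition}

\begin{proof}
Fix $r\in I$ and distinct $\lambda,\lambda'\in\Lambda$, and let $Z$ have the constant coefficients $(r,\lambda)$. For $t>0$ and a bounded $\cF_t$-measurable $\xi$, let $Z'$ have coefficients $(r,\lambda')$ up to $t$ and $(r+\xi/(T-t),\lambda)$ afterwards. This is a market once $T$ is large. Since $Z'_T/Z_T=e^{-\xi}Z'_t/Z_t$ is $\cF_t$-measurable, the two costs are $\bE[Z'_tX^Z_te^{-\xi}]$ and $\bE[Z_tX^{Z'}_te^{\xi}]$. Let $\xi$ be the truncation at $\pm n$ of the Gaussian variable $\frac12\log\big(Z'_tX^Z_t/(Z_tX^{Z'}_t)\big)$. As $n\to\infty$, both costs tend by dominated convergence to
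\[
 \bE\Big[\sqrt{Y^Z_tY^{Z'}_t}\Big]=\exp\Big(-\frac18(1-\delta)^2|\lambda-\lambda'|^2\,t\Big).
\]
Choose $t$, then $n$, then $T$ large.
\end{proof}

In each of the two markets, the agent could afford $1/\eps$ times the plan that she picks in the other.

\subsection*{The role of the assumptions}

\textit{Random coefficients.} If only deterministic coefficients are allowed, the rule with $\pi=\delta\lambda$ and constant $c$ is that of an Epstein-Zin agent with unit EIS and risk tolerance $\delta$, see \cite{SS99}. Theorem \ref{thm:log} therefore needs random coefficients.

\textit{The error term.} The right-hand side of \eqref{eq:main} cannot be replaced by zero when $\Delta>0$. Fix $0<t_0<T-3\Delta$ and consider
\[
 X^Z_T=\frac1{2Z_T},\qquad
 C^Z_t=\frac{Z_t^{-\delta}\,\one_{(t_0,t_0+\Delta]}(t)}
 {2\,\bE\big[\int_{t_0}^{t_0+\Delta}Z_u^{1-\delta}du\,\big|\,\cF_{t_0}\big]} .
\]
This plan maximises $\bE\big[\log X_T+p^{-1}\log\bE[\int_{t_0}^{t_0+\Delta}C_u^p\,du\,|\,\cF_{t_0}]\big]$. The rule is thus rational, and it has foresight $\Delta$. Its deflated wealth on $(t_0,t_0+\Delta)$ depends on the interest rates in that window.

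\subsection*{The representative agent}

Let several agents, with initial wealths summing to one, trade in the same complete market. Suppose that the strategy of each, as a function of the market, is a forward rule. The strategies may come from a forward Nash equilibrium. Total wealth and total consumption then define a forward rule too. If $I$ is open, Theorem \ref{thm:log} shows that a representative agent with a market-independent preference can exist only if this aggregate rule is logarithmic. In classical demand theory, by contrast, homothetic consumers with fixed shares of wealth always aggregate \cite{Eis61}.

\section{Open questions}
\label{sec:open}

We have used completeness to price, in one market, a plan chosen in another. Under asset specialisation with untraded noise, affordability means super-replication, and the axiom makes fewer comparisons. The rational forward rules of that setting remain to be described.

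For $\Delta>0$ we do not know whether the window $2\Delta$ in \eqref{eq:main} can be shortened to $\Delta$, nor whether comparability can be dropped without a continuity assumption. A version of Theorem \ref{thm:zero} with positive foresight is also open.

Finally, one may let the agent look arbitrarily far ahead with a sensitivity that decays with the distance. The bound \eqref{eq:main} suggests that a long-run EIS different from one limits the speed of this decay in terms of the consumption rate.

\appendix

\section{Proof of Theorems \ref{thm:foresight} and \ref{thm:log}}
\label{app:A}

\begin{proof}
In Steps 1 and 2 we fix a class $\cC=\cC(Z^*,s)$ and take $\Phi$ from Proposition \ref{prop:index}.

\emph{Step 1. Markets with a common future.} Let $s+\Delta<t<T-\Delta$, and let $Z,Z'\in\cC$ have the same coefficients after $t$. We claim that
\begin{align}
\label{eq:onewindow}
 Y^{Z'}_t\geqs\bE[Y^Z_{t+\Delta}\,|\,\cF_t].
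\end{align}
We raise the state prices of $Z'$ just before $t$ and bring them back just after $t+\Delta$. Take $t_0\in(s+\Delta,t)$, an event $A\in\cF_{t_0}$ and $0<\eta<\min(t-t_0,T-t-\Delta)$. Define
\[
 N^-=\frac{\one_A}{\eta}\int_0^\cdot\one_{(t-\eta,t]}(u)\,du,\qquad
 N^+=\frac{\one_A}{\eta}\int_0^\cdot\one_{(t+\Delta,t+\Delta+\eta]}(u)\,du ,
\]
and, for $\eps>0$,
\[
 \tilde Z=Z'(1+\eps N^-),\qquad F=Z\Big(1-\frac{\eps}{1+\eps}N^+\Big).
\]
These perturbations change only the interest rate, and they change it uniformly by $O(\eps)$. As $I$ is open, $\tilde Z,F\in\cC$ for small $\eps$. We have $N^+\leqs1$, and $N^-=1$ wherever $N^+>0$. Hence
\[
 \tilde Z\otimes_{t+\Delta}F=Z'(1+\eps N^-)\Big(1-\frac{\eps}{1+\eps}N^+\Big)\geqs Z' .
\]
The markets $Z$ and $\tilde Z$ have the same coefficients after $t$, and $Z\otimes_{t+\Delta}F=F$. Parts iii) and iv) of Proposition \ref{prop:index} give
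\[
 0\leqs\Phi(\tilde Z\otimes_{t+\Delta}F)-\Phi(Z')
 =\big[\Phi(\tilde Z)-\Phi(Z')\big]+\big[\Phi(F)-\Phi(Z)\big].
\]
Divide by $\eps$ and let $\eps\downarrow0$. Part ii) and \eqref{eq:fubini} yield
\begin{align*}
 0&\leqs\cost{Z'N^-}{P(Z')}-\cost{ZN^+}{P(Z)}\\
 &=\frac1\eta\int_{t-\eta}^t\bE[\one_AY^{Z'}_u]\,du
 -\frac1\eta\int_{t+\Delta}^{t+\Delta+\eta}\bE[\one_AY^Z_u]\,du .
\end{align*}
Both integrands are continuous on $[t_0,T]$ by \eqref{eq:budget}. Letting $\eta\downarrow0$ we get $\bE[\one_AY^{Z'}_t]\geqs\bE[\one_AY^Z_{t+\Delta}]$. The algebra $\bigcup_{t_0<t}\cF_{t_0}$ generates $\cF_t$, so \eqref{eq:onewindow} follows from the monotone class theorem.

\emph{Step 2. Proof of Theorem \ref{thm:foresight}.} Take $Z^*=Z$, so that $Z'\in\cC$. By \eqref{eq:budget}, inequality \eqref{eq:main} is equivalent to
\begin{align}
\label{eq:twowindows}
 Y^{Z'}_t\geqs\bE[Y^Z_{t+2\Delta}\,|\,\cF_t].
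\end{align}
For $t\leqs s$ this holds because $Y^{Z'}_t=Y^Z_t$ and $Y^Z$ is a supermartingale. For $s<t<T-2\Delta$, put $Z''=Z'\otimes_{t+\Delta}Z\in\cC$. We use in turn the bound on foresight, the supermartingale property, and \eqref{eq:onewindow} at time $t+\Delta$:
\[
 Y^{Z'}_t=Y^{Z''}_t\geqs\bE[Y^{Z''}_{t+\Delta}\,|\,\cF_t]\geqs\bE[Y^Z_{t+2\Delta}\,|\,\cF_t].
\]
Now let $c^Z\leqs\bar c$ and $A\in\cF_t$. By \eqref{eq:budget}, the function $m(u)=\bE[\one_AY^Z_u]$ is absolutely continuous on $[t,T]$ with $m'\geqs-\bar c\,m$ a.e. The right-hand side of \eqref{eq:twowindows} is therefore at least $e^{-2\bar c\Delta}Y^Z_t$. Exchanging $Z$ and $Z'$ gives the other half of \eqref{eq:factor}.

\emph{Step 3. Removing comparability when $\Delta=0$.} From now on the rule is forward and rational. By Step 2, symmetry and path continuity, $Y^{Z'}=Y^Z$ for all $Z'\in\cC(Z,s)$ and all $s\in(0,T)$. We extend this to any two markets that coincide on $[0,\sigma]$, where $\sigma\leqs T$ is an a.s.\ positive stopping time.

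Let $\tau_n=\inf\{u:|\log(Z'_u/Z_u)|\geqs n\}\wedge T$, and note that $\tau_n\geqs\sigma$. Define the stopping time $\tau$ to be $\sigma$ on $\{\sigma\leqs s\}$ and $\tau_n$ on $\{\sigma>s\}$. The market $\tilde Z=Z'\otimes_\tau Z$ belongs to $\cC(Z,s)$ and coincides with $Z'$ on $[0,\tau]$. Hence $Y^{Z'}=Y^{\tilde Z}=Y^Z$ on $[0,\tau]$. Since $\bP(\tau=T)\to1$ as $n\to\infty$ and $s\downarrow0$, we obtain $Y^{Z'}=Y^Z$.

\emph{Step 4. Removing the common initial period.} Let $Z,Z'$ be arbitrary markets and suppose that $Y^Z\neq Y^{Z'}$. Both processes are continuous and start at one, so they are linearly independent in $L^1(dt\otimes d\bP)$. There is thus a bounded progressively measurable $h$, vanishing on some interval $[0,s]$ with $s>0$, such that
\[
 \bE\Big[\int_0^Th_uY^Z_u\,du\Big]=-1,\qquad
 \bE\Big[\int_0^Th_uY^{Z'}_u\,du\Big]=1 .
\]
Put $N=\int_0^\cdot h_u\,du$ and $\sigma=\inf\{u:|\log(Z'_u/Z_u)|\geqs\eps^2\}\wedge T$, and define
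\[
 \hat Z=(Z'\otimes_\sigma Z)(1+\eps N).
\]
For small $\eps>0$ this is a market. It coincides with $Z'$ on $[0,\sigma\wedge s]$, so $Y^{\hat Z}=Y^{Z'}$ by Step 3. Uniformly on $\Omega\times[0,T]$ we have $\hat Z/Z=1+\eps N+O(\eps^2)$ and $Z/\hat Z=1-\eps N+O(\eps^2)$. By \eqref{eq:fubini},
\[
 \cost{\hat Z}{P(Z)}=1-\eps+O(\eps^2),\qquad
 \cost{Z}{P(\hat Z)}=1-\eps+O(\eps^2).
\]
This contradicts rationality for small $\eps$. So $Y^Z$ does not depend on $Z$, and the rule is logarithmic.
\end{proof}

\section{Proof of Theorem \ref{thm:zero}}
\label{app:B}

\begin{proof}
Every market is now a martingale, so $\cost{Z'}{P(Z)}=\bE[Z'_T(X^Z_T+\int_0^TC^Z_u\,du)]$. The process $X^Z+\int_0^\cdot C^Z_u\,du$ is the wealth of a forward rule without consumption, and the plans of that rule have the same costs. We may therefore assume that $c^Z=0$.

If \eqref{eq:fund} holds, then for $Z,Z'\in\cZ_s$ the martingale property of $Z'$ gives
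\begin{align}
\label{eq:fundcost}
 \cost{Z'}{P(Z)}=\bE\Big[M_T\frac{Z'_T}{Z_T}+\int_{[s,T]}\frac{Z'_u}{Z_u}\,dK_u\Big].
\end{align}
As $\bE[M_T+K_T]=1$, Remark \ref{rem:holder} shows that the rule is rational on $\cZ_s$.

For the converse, take $\Phi$ on $\cC=\cC(Z^*,s)\subset\cZ_s$ from Proposition \ref{prop:index}, with $\Delta=0$. All markets in $\cZ_s$ lead to the same wealth $X^*_s$ at time $s$.

\emph{Step 0. Supporting processes.} We do not yet know that $\Phi$ is differentiable, so we work with all of its supergradients. For $Z\in\cC$, let $\cN(Z)$ be the set of bounded processes $N=\int_0^\cdot h_u\cdot(dW_u+\lambda_u\,du)$, where $h$ is bounded, progressively measurable and zero on $[0,s]$. For such $N$ the process $ZN$ is a martingale. Moreover $Z(1+\eps N)$ has price of risk $\lambda-\eps h/(1+\eps N)$, so it lies in $\cC$ for small $\eps$.

We say that a real-valued process $X$ on $[s,T]$ \emph{supports} $Z$ if $X_s=X^*_s$, if $ZX$ is a continuous martingale, and if
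\begin{align}
\label{eq:support}
 \limsup_{\eps\downarrow0}\frac{\Phi(Z(1+\eps N))-\Phi(Z)}{\eps}\leqs\bE[Z_TN_TX_T]
 \qquad\text{for all }N\in\cN(Z).
\end{align}
By Proposition \ref{prop:index} ii), $X^Z$ supports $Z$.

\emph{Step 1. Supporting processes are non-negative.} Let $X$ support $Z$ and put $d\bQ=Z_T\,d\bP$. Take $N\in\cN(Z)$ and a bounded $\cF_s$-measurable $\zeta$ with $\zeta+N_T\geqs0$. By Proposition \ref{prop:index} i), for small $\eps$,
\begin{align*}
 \Phi(Z(1+\eps N))-\Phi(Z)
 &=\int_0^\eps\bE\Big[Y_T^{Z(1+\alpha N)}\frac{N_T}{1+\alpha N_T}\Big]d\alpha\\
 &\geqs-\int_0^\eps\bE\Big[Z^*_sX^*_s\frac{\zeta}{1-\alpha\zeta}\Big]d\alpha .
\end{align*}
Together with \eqref{eq:support} and the martingale property of $ZX$, this gives
\begin{align}
\label{eq:positive}
 \bE^\bQ[X_T(\zeta+N_T)]\geqs0 .
\end{align}
By martingale representation under $\bQ$, we can write
\[
 \bQ(X_T<0\,|\,\cF_t)=\zeta_0+\int_s^th_u\cdot(dW_u+\lambda_u\,du),\qquad t\in[s,T].
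\]
Fix $\eta>0$. Let $N^k$ be the same integral with $h\one_{\{|h|\leqs k\}}$ in place of $h$, stopped when $\zeta_0+N^k$ first leaves $(-\eta,1+\eta)$. Then $N^k\in\cN(Z)$ and $0\leqs\zeta_0+\eta+N^k_T\leqs1+2\eta$. By Doob's inequality the probability of stopping tends to zero, and $\zeta_0+N^k_T\to\one_{\{X_T<0\}}$ in probability. Apply \eqref{eq:positive} with $\zeta=\zeta_0+\eta$ and $N=N^k$, and let $k\to\infty$ and then $\eta\downarrow0$. We find $\bE^\bQ[X_T\one_{\{X_T<0\}}]\geqs0$. Hence $X_T\geqs0$, and so $X\geqs0$.

\emph{Step 2. Supporting processes can be spliced.} Let $X$ support $Z$, let $X'$ support $Z'$, and fix $t\in[s,T]$. Put $\hat Z=Z'\otimes_tZ$ and
\[
 \hat X_u=X'_u\quad(u\leqs t),\qquad
 \hat X_u=X'_t+\frac{Z_t}{Z'_t}(X_u-X_t)\quad(u\geqs t).
\]
We claim that $\hat X$ supports $\hat Z$. For $u\geqs t$ we have
\begin{align}
\label{eq:splice}
 \hat Z_u\hat X_u=\frac{Z_u}{Z_t}\,Z'_tX'_t+Z_u(X_u-X_t),
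\end{align}
so $\hat Z\hat X$ is a continuous martingale. Split $N\in\cN(\hat Z)$ into $N^-=N_{\cdot\wedge t}\in\cN(Z')$ and $N^+=N-N^-\in\cN(Z)$. Set $\tilde Z=Z'(1+\eps N^-)$ and $F=Z(1+\eps N^+)$. Then
\[
 \tilde Z\otimes_tF=\hat Z(1+\eps N^-)(1+\eps N^+),
\]
and Proposition \ref{prop:index} iii) gives $\Phi(\hat Z(1+\eps N))=\Phi(\tilde Z\otimes_tF)+O(\eps^2)$. Part iv), applied to the pairs $(Z',\tilde Z)$ and $(Z,\hat Z)$, gives
\begin{align*}
 \Phi(\tilde Z\otimes_tF)-\Phi(Z'\otimes_tF)&=\Phi(\tilde Z)-\Phi(Z'),\\
 \Phi(Z'\otimes_tF)-\Phi(F)&=\Phi(\hat Z)-\Phi(Z).
\end{align*}
Adding these identities, we obtain
\[
 \Phi(\hat Z(1+\eps N))-\Phi(\hat Z)
 =\big[\Phi(\tilde Z)-\Phi(Z')\big]+\big[\Phi(F)-\Phi(Z)\big]+O(\eps^2).
\]
The upper limit in \eqref{eq:support} for $\hat Z$ is thus at most $\bE[Z'_tN_tX'_t]+\bE[Z_TN^+_TX_T]$. By \eqref{eq:splice} this sum equals $\bE[\hat Z_TN_T\hat X_T]$, because $Z_TN^+_T$ and $Z_T(X_T-X_t)$ have zero conditional mean given $\cF_t$. The claim follows.

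\emph{Step 3. The fund and the reserve.} For $t\in[s,T]$, let $M_t$ be the essential infimum of $Z'_tX'_t$ over all $Z'\in\cC$ and all $X'$ supporting $Z'$. By Step 1, $M_t\geqs0$. Fix $Z\in\cC$ and $t<u$, and take $X=X^Z$ in Step 2. The left-hand side of \eqref{eq:splice} is at least $M_u$. Taking the essential infimum over $(Z',X')$ on the right gives
\[
 \frac{M_u}{Z_u}\leqs\frac{M_t}{Z_t}+X^Z_u-X^Z_t\qquad\text{a.s.}
\]
So $R^Z=X^Z-M/Z$ satisfies $0\leqs R^Z_t\leqs R^Z_u$ a.s. For $t<T$, replace $M_t$ by its right limit along the rationals. This limit exists because $R^{Z^*}$ is monotone along the rationals. The new process $M$ is non-negative, c\`adl\`ag and adapted, and each $R^Z$ becomes non-negative, c\`adl\`ag and non-decreasing.

Define $K^Z_t=Z_sR^Z_s+\int_{(s,t]}Z_u\,dR^Z_u$. Since $Y^Z=M+ZR^Z$, integration by parts gives
\[
 M_t+K^Z_t=Y^Z_t-\int_s^tR^Z_{u-}\,dZ_u .
\]
The right-hand side is a continuous local martingale that starts at $Z^*_sX^*_s$. For $Z,Z'\in\cC$, the difference $K^Z-K^{Z'}$ is then a continuous local martingale of finite variation that starts at zero, so it vanishes. Thus $K=K^Z$ does not depend on the market, and $R^Z_t=\int_{[s,t]}dK_u/Z_u$. This is \eqref{eq:fund} on $\cC$.

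Taking $Z'=Z$ in \eqref{eq:fundcost} gives $\bE[M_T+K_T]=1=\bE[M_s+K_s]$. The non-negative local martingale $M+K$ is therefore a martingale of mean one.

\emph{Step 4. All markets in $\cZ_s$.} For $Z\in\cZ_s$, let $\tau_n=\inf\{u:|\log(Z_u/Z^*_u)|\geqs n\}\wedge T$. The market $Z\otimes_{\tau_n}Z^*$ lies in $\cC$ and coincides with $Z$ on $[0,\tau_n]$. As the rule is forward, \eqref{eq:fund} holds for $Z$ on $[s,\tau_n]$. Almost surely $\tau_n=T$ for all large $n$, which completes the proof.
\end{proof}

\end{document}
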